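# Approximate predictor feedback for unknown, slowly varying delays: semi-global stability with no residual from the delay bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study predictor feedback for nonlinear plants whose input delay is unknown within a known, arbitrarily long interval, when the predictor is available only through an $\epsilon$-accurate approximation such as a neural operator. The existing semi-global guarantee assumes a constant delay, a measured actuator state and linear growth. Its residual contains a term in the length of the delay interval that survives at $\epsilon=0$. We show that this term cannot be dropped for the update law used there, and we remove it with a new controller that does not measure the actuator state. The plant need only be locally Lipschitz and forward complete, with a locally Lipschitz globally stabilizing feedback. The delay may drift slowly across the whole interval and jump at rare times. When the predictor error, noise, disturbance and delay variation are small enough, we obtain a semi-global $\mathcal{KL}$ estimate whose residual tends to zero with them. If the delay-free loop is also locally exponentially stable, the decay is exponential and the residual is linear in the predictor error, noise and disturbance alone. For globally Lipschitz plants and feedbacks with a globally exponentially stable delay-free loop, the gains grow exponentially in the delay bound and the required time between jumps grows linearly. Both orders are optimal. For a constant delay without noise or disturbance, a variant of the controller comes arbitrarily close to the residual of the delay-free loop under a measurement error of size $\epsilon$.

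## 1 Introduction

This work concerns approximate predictor feedback for nonlinear systems with an unknown input delay. Bhan, Krstic and Shi [1] gave the first stability theorem in this setting. Their bound on the state has a decaying term, a term in the predictor error $\epsilon$, and a term in the length $\overline D-\underline D$ of the interval known to contain the delay. Better training does not reduce the last term. Their semi-global theorem also needs a constant delay, a measured actuator state, global growth bounds and a globally exponentially stabilizing feedback. Without the actuator measurement, their result is local.

We remove the term in $\overline D-\underline D$ together with these restrictions. For locally Lipschitz, forward complete plants with a locally Lipschitz globally stabilizing feedback, Theorem 1 gives a semi-global estimate under small predictor errors, small noise and disturbances, and slowly varying delays with rare jumps. Under the assumptions of [1], it reads
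$$\text{size at time }t\;\le\; Me^{-\lambda t}\,(\text{initial size})+C\epsilon .$$
Theorem 2 shows that, for a constant delay without noise or disturbance, the residual can be brought arbitrarily close to that of the delay-free loop. Section 6 shows that the update law of [1] has to be changed to obtain such estimates, and that some restriction on the delay variation is necessary.

The controller sends short pulses whose spacing encodes the time at which they were sent. If the state reacts, the delay is read from the reaction. If it does not, the input has almost no effect at the current state, so the state already moves as it would under the nominal feedback. No excitation or identifiability assumption is therefore needed. The price is a discontinuous control that is switched off at intervals, a very short sampling period, and conservative constants. We report no simulations.

### 1.1 Predictor feedback with unknown delays

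The Lyapunov update law used in [1] is due to Bresch-Pietri and Krstic [2]. With an exact predictor, it gives global convergence when the actuator state is measured and local convergence otherwise.

More is known for linear plants. Periodic controllers that alternate estimation and control tolerate arbitrarily large uncertain delays [3], and later versions tolerate slow variation and occasional jumps [4]. A switching supervisor gives global regulation [5]. Large unknown constant delays in nearly nilpotent systems are treated in [6]. Slowly varying delays with jumps are compensated in [7] using the current value of the delay. For nonlinear plants, [8] proves robustness of a nominal predictor to small delay perturbations. We know of no earlier result for general forward complete plants that combines an approximate predictor with an unknown delay varying over a long interval.

Several ingredients of our design have precedents. The alternation of estimation and control follows [3,4], and the rest periods follow act-and-wait control [9]. The rescaling of the controller resembles zooming in quantized control [10]. Delays are estimated from input discontinuities in [11], and our pulse spacings have the distinct-differences property of Golomb rulers. The principle that an undetected error is harmless is familiar from supervisory control [12].

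### 1.2 Operator learning for predictors

Numerical approximations of nonlinear predictors are developed in [13]. Neural operator predictors were introduced in [14] and extended to sampled measurements in [15]. Both papers obtain a residual that depends only on $\epsilon$, but they assume a known constant delay. We recover this form of residual when the delay is unknown. Our analysis uses only a uniform error bound on a compact set, so it applies to any approximation method.

### 1.3 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the supremum norm of a function, and $a^+=\max\{a,0\}$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. For $\chi\in\mathcal K_\infty$ and $j\in\mathbb Z$, $\chi^j$ is the $j$-fold iterate. Balls are closed and centered at the origin, and $0\in\mathbb N$.

## 2 Technical background

### 2.1 Delay-adaptive control

Consider the plant
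$$\dot X(t)=f\big(X(t),U(t-D(t))\big)+d(t),\qquad Y(t)=X(t)+\eta(t),\tag{1}$$
with $X\in\mathbb R^n$ and $U\in\mathbb R^m$. The delay takes values in a known interval $[\underline D,\overline D]$, where $\underline D\ge0$ and $\overline D>0$. The signals $D$, $d$, $\eta$ and the initial input on $[-\overline D,0)$ are bounded, Borel measurable and unknown. Only $Y$ is measured. Set
$$\Gamma(t)=|X(t)|+\sup_{t-\overline D\le\sigma<t}|U(\sigma)|,\qquad H=\lceil\overline D\rceil+2 .\tag{2}$$

**Assumption 1.** The map $f$ is locally Lipschitz, $f(0,0)=0$, and $\dot x=f(x,u)$ is forward complete for locally bounded measurable inputs.

**Assumption 2.** There is a locally Lipschitz $\kappa$ with $\kappa(0)=0$ such that the origin of
$$\dot x=f(x,\kappa(x))\tag{3}$$
is globally asymptotically stable.

We denote the flow of (3) by $\phi(t,x)$. Two optional conditions give stronger conclusions.

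- **(E)** The origin of (3) is also locally exponentially stable.
- **(G)** The maps $f$ and $\kappa$ are globally Lipschitz, and (3) is globally exponentially stable.

**Definition 1.** Let $\mu\ge0$ and $\Theta\in(0,\infty]$. The delay is *$(\mu,\Theta)$-regular* if there is a set of *jump times*, any two at least $\Theta$ apart, such that $|D(t)-D(t')|\le\mu$ whenever $t\le t'\le t+1$ and $[t,t']$ contains no jump time.

This allows slow drift, small jitter of any speed, and jumps of any size. A constant delay is $(0,\infty)$-regular.

For comparison, [1, Theorem 3] treats $m=1$, a constant delay and $d=\eta=0$. It assumes that $f$ and $\kappa$ are $C^2$ with linear growth, that $\partial f/\partial X$ and $d\kappa/dX$ are bounded, and that (3) is globally exponentially stable. These hypotheses imply Assumptions 1, 2 and (E). The actuator state $u(x,t)=U(t+D(x-1))$, $x\in[0,1]$, is measured. With the delay estimate $\breve D$ and
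$$\Gamma_B(t)=|X(t)|^2+\int_{t-D}^tU(\sigma)^2d\sigma+|D-\breve D(t)|^2,$$
that theorem states the semi-global bound
$$|X(t)|^2\le\beta_1^*(\Gamma_B(0),t)+\alpha_4^*(\overline D-\underline D)+\alpha_5^*(\epsilon),\tag{4}$$
where $\beta_1^*\in\mathcal{KL}$ and $\alpha_4^*,\alpha_5^*\in\mathcal K_\infty$. It states the same bound for the actuator state.

In place of growth conditions, we use the following function.

**Lemma 1.** Under Assumptions 1 and 2 there is $\chi\in\mathcal K_\infty$, with $\chi(a)\ge2a$, such that the following quantities are at most $\chi(a)/2$ whenever $|x|\le a$ and $\|u\|\le a$:

1. $|\kappa(x)|$;
2. $|\phi(t,x)|$ for $t\ge0$;
3. $|\xi(t)|$ for $0\le t\le H+1$, where $\dot\xi=f(\xi,u)$ and $\xi(0)=x$.

Under (E), $\chi(a)/a$ can be taken bounded on bounded intervals. Under (G), one can take $\chi(a)=e^{c_1H}a$, with $c_1$ depending only on $f$ and $\kappa$.

**Proof.** Let $\psi(a)$ be the supremum of the three quantities. For a forward complete system, the set reachable in bounded time from a compact set, with inputs in a compact set, is bounded [16, Proposition 5.1]. Together with Assumption 2, this shows that $\psi$ is finite. It is also nondecreasing.

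As $a\to0$, the first and third quantities are $O(a)$, by the Lipschitz property and Gronwall's inequality. The second tends to zero by stability, and it is $O(a)$ under (E). Take $\chi(a)=2a+2\int_1^2\psi(\sigma a)\,d\sigma$. Under (G), Gronwall's inequality and exponential stability give $2\psi(a)\le e^{c_1H}a$ for a suitable $c_1\ge1$. ∎

We fix such a $\chi$, with the additional property when (E) or (G) is assumed.

### 2.2 Neural operators

**Definition 2.** For $x\in\mathbb R^n$, $v\in C([0,1];\mathbb R^m)$ and $\varphi\in[\underline D,\overline D]$, the *predictor operator* is $\mathcal P(x,v,\varphi)=p(1)$, where
$$p(y)=x+\varphi\int_0^yf(p(z),v(z))\,dz .$$
A map $\hat{\mathcal P}$ with the same domain is *$\epsilon$-accurate on $K$* if $|\hat{\mathcal P}-\mathcal P|\le\epsilon$ on $K$.

We assume nothing about $\hat{\mathcal P}$ outside $K$, and we do not assume that it is continuous.

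**Proposition 1** ([17, Theorem 2.1]). Let $\Psi:C([0,1];\mathbb R^{k})\to C([0,1];\mathbb R^{k'})$ be continuous, let $K$ be a compact subset of its domain, and let $\epsilon>0$. Then there is a neural operator $\hat\Psi$ with $\sup_{v\in K}\|\Psi(v)-\hat\Psi(v)\|\le\epsilon$.

By Lemma 1 and Gronwall's inequality, $\mathcal P$ is Lipschitz on bounded sets, as in [1, Lemma 1]. Regard $x$, $\varphi$ and the value of $\mathcal P$ as constant functions. Proposition 1 then gives an $\epsilon$-accurate neural operator on every compact set.

## 3 A probing controller with an approximate predictor

### 3.1 Levels

Put $s_j=\chi^j(1)$ for $j\in\mathbb Z$, so that $s_{j+1}\ge2s_j$. To each *level* $j$ we attach three numbers.

- $L_j$ is the least number $L\ge1$ such that $|f(x,u)-f(x',u')|\le L(|x-x'|+|u-u'|)$ and $|\kappa(x)-\kappa(x')|\le L|x-x'|$ for all arguments of norm at most $s_{j+7}$.
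- $T_j$ is the least integer $T\ge H$ such that $|\phi(t,x)|\le s_{j-18}$ for all $|x|\le s_{j+4}$ and $t\ge T$.
- $G_j=\big\lceil\max\{s_{j+7}/s_{j-18},\ e^{8L_j^2T_j}\}\big\rceil$.

When the level is fixed, we drop the index and write $s=s_j$ and $\rho_i=s_{j+i}$. The remaining parameters are
$$\delta=G^{-6},\qquad N=H/\delta,\qquad J=(3/\delta)^m,\qquad h=\frac{\delta^2}{30J^2N}.\tag{5}$$
The numbers $1/\delta$, $N$, $J$ and $\delta/h$ are integers, and $h$ is the sampling period. We repeatedly use
$$G\ge100L^2T,\qquad h\le\delta^2,\qquad \rho_7\le Gs,\qquad s/G\le\rho_{-18}/2 .\tag{6}$$

### 3.2 The probe and the delay estimate

Choose $v_1,\dots,v_J$ in the ball of radius $\rho_4$ in $\mathbb R^m$ so that every point of that ball is within $\delta\rho_4$ of one of them. The standard covering bound permits this, with repetitions if necessary. Let
$$w_\ell=5h(2JN+\ell),\qquad 0\le\ell<N .$$

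For $k\in\mathbb N$, *frame* $k$ is the interval $[k\delta,(k+1)\delta)$, and its *label* is $\ell=k\bmod N$. In this frame the *probe* equals $v_i$ on
$$[\,k\delta+(2i-1)w_\ell,\ k\delta+2iw_\ell\,),\qquad 1\le i\le J,$$
and is zero elsewhere. We call these intervals *pulses* and their endpoints *edges*. Two properties follow from (5).

- **(P1)** All edges are multiples of $h$, and distinct edges are at least $10h$ apart. Those of frame $k$ lie in $[k\delta+10h,\ k\delta+\delta^2]$.
- **(P2)** The numbers $iw_\ell$, for $1\le i<2J$ and $0\le\ell<N$, are pairwise at least $5h$ apart.

For (P2), note that $iw_\ell=5h(2JNi+i\ell)$ and $0\le i\ell<2JN$. Thus the distance between any two edges of a frame determines its label.

An *alarm* occurs at a time $t\in h\mathbb N$, $t\ge2h$, if
$$|Y(t)-2Y(t-h)+Y(t-2h)|>\delta hs .\tag{7}$$
An *echo* occurs at $t$ if there are alarms at $t$ and at some $t'<t$ such that
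$$|t-t'-iw_\ell|\le2h\quad\text{for some }1\le i<2J,\ 0\le\ell<N .\tag{8}$$
Take the latest such $t'$. Then $\ell$ is unique by (P2), and we set
$$\hat D=\text{the point of }[\underline D,\overline D]\text{ nearest to }(t-\ell\delta)\bmod H .\tag{9}$$

### 3.3 The feedback law

The controller begins with an *initial rest*, $U=0$ on $[0,H)$, and then runs consecutive *episodes*. Within an episode, time is counted from its start. The level of the episode is the least $j$ with $|Y(0)|\le s_j$. If $Y(0)=0$, the level is $-\infty$ and the episode consists of Step 3 alone.

**Step 1 (listen).** Apply the probe until the first echo, or until time $T+H$ if no echo has occurred by then. In the first case compute $\hat D$ from (9). In the second case skip Step 2.

**Step 2 (predict).** Let $t_1$ be the time at which Step 1 ended. For $0\le k<T/\delta$, put $\tau_k=t_1+k\delta$ and apply
$$U=\kappa(\hat P_k)\ \text{ on }[\tau_k,\tau_{k+1}),\qquad \hat P_k=\hat{\mathcal P}\big(Y(\tau_k),u_k,\hat D\big),\tag{10}$$
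where
$$u_k(y)=\bar U\big(\tau_k+\hat D(y-1)\big),\qquad \bar U(t)=\frac1h\int_{t-h}^tU(\sigma)\,d\sigma .$$

**Step 3 (rest).** Apply $U=0$ for a time $H$.

**Safeguard.** During Steps 1 and 2, pass at once to Step 3 if $|Y(t)|>\rho_5$ at some $t\in h\mathbb N$, or if some $|\hat P_k|>\rho_5$. The test on $Y$ precedes the call to $\hat{\mathcal P}$.

In all cases, $t_1$ denotes the end of Step 1 and $t_2$ the start of Step 3. If Step 2 is skipped, then $t_2=t_1$. An episode occupies $[0,t_2+H)$ and lasts between $H$ and $4T$. It is preceded by a rest, so $U=0$ on $[-H,0)$. Throughout the episode, $|U|\le\rho_6$, and $U$ is constant between consecutive multiples of $h$.

The controller does not depend on $\epsilon$, on the noise level or on the delay variation. It never evaluates $f$, which enters only through $\hat{\mathcal P}$ and the bounds $\chi$, $L_j$ and $T_j$.

Let $K_j$ be the set of triples $(x,v,\varphi)$ such that $|x|\le s_{j+5}$, $\|v\|\le s_{j+6}$, $\varphi\in[\underline D,\overline D]$, and $v$ has Lipschitz constant at most $2\overline Ds_{j+6}/h_j$. Let $K^j$ be the closure of $\bigcup_{i\le j}K_i$.

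**Lemma 2.** Every argument passed to $\hat{\mathcal P}$ at level $j$ lies in $K_j$, and $K^j$ is compact.

**Proof.** The first assertion follows from the safeguard and the definition of $\bar U$. Each $K_i$ is compact by the Arzelà–Ascoli theorem. For every $a>0$, all but finitely many of the $K_i$ with $i\le j$ lie within distance $a$ of the compact set $\{0\}\times\{0\}\times[\underline D,\overline D]$. Their union is therefore totally bounded. ∎

Proposition 1 thus supplies neural operators of any accuracy on the sets that the closed loop uses.

## 4 Stability analysis under approximate predictors

We can now state the main result.

**Theorem 1.** Let Assumptions 1 and 2 hold, and apply the controller of Section 3 to (1). Let the delay be $(\mu,\Theta)$-regular, and write $\nu=\epsilon+\|d\|+\|\eta\|$.

**(a)** There are $\beta\in\mathcal{KL}$ and $\alpha\in\mathcal K_\infty$ with the following property. For every $R>0$ there are a compact set $K$ and a number $q^*>0$ such that, if $\hat{\mathcal P}$ is $\epsilon$-accurate on $K$, $\Gamma(0)\le R$ and $\nu+\mu+1/\Theta\le q^*$, then the solution exists for all $t\ge0$ and
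$$\Gamma(t)\le\beta(\Gamma(0),t)+\alpha(\nu+\mu+1/\Theta).\tag{11}$$

**(b)** Suppose (E) holds. For every $R>0$ there are a compact set $K$ and positive constants $M,\lambda,C,\nu^*,\mu^*,\Theta^*$ such that, if $\hat{\mathcal P}$ is $\epsilon$-accurate on $K$, $\Gamma(0)\le R$, $\nu\le\nu^*$, $\mu\le\mu^*$ and $\Theta\ge\Theta^*$, then for all $t\ge0$
$$\Gamma(t)\le Me^{-\lambda t}\,\Gamma(0)+C\big(\epsilon+\|d\|+\|\eta\|\big).\tag{12}$$

**(c)** Suppose (G) holds. Then (b) holds with $\nu^*=R$ and
$$M=C=1/\mu^*=e^{c_0H},\qquad\Theta^*=c_0H,\qquad\lambda=1/c_0,$$
where $c_0$ depends only on $f$ and $\kappa$.

In the setting of [1, Theorem 3], part (b) replaces (4) by $\Gamma(t)\le Me^{-\lambda t}\Gamma(0)+C\epsilon$. The delay bound still affects the constants, but it contributes no additive term. The decaying term also does not involve an initial estimation error. Since the actuator state is not measured, the theorem covers the setting of [1, Theorem 4] as well, where the known estimate is local and contains the same additive term.

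The functional $\Gamma_B$ uses an $L^2$ norm of the input. This makes no difference in the setting of [1]. There, linear growth bounds $X$ during the initial rest by a multiple of $|X(0)|+\|U\|_{L^2[-D,0]}$, and the proof uses the initial input nowhere else. So (12) also holds with the $L^2$ norm on both sides.

**Proof.** We show that any episode raises the level by at most 8, while an episode with small enough perturbations lowers it by at least 17.

**Lemma 3.** Let $\|d\|,\|\eta\|\le h_j^5s_j$. During an episode of level at most $j$, the solution exists and $|X|,|U|\le s_{j+7}$. The next episode has level at most $j+8$. The same holds for the initial rest if $\Gamma(0)\le s_j$.

*Proof.* Every input value that reaches the plant has norm at most $s_{j+6}$. At the start, and at each sampling time that passes the test on $Y$, we have $|X|\le s_{j+5}+s_j\le s_{j+6}$. Every instant of the episode is at most $H+1$ later than such a time.

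Starting from that time, the solution with the same input and $d=0$ stays in the ball of radius $s_{j+7}/2$, by Lemma 1. Until $X$ leaves the ball of radius $s_{j+7}$, Gronwall's inequality bounds the effect of $d$ by
$$(H+1)e^{L_j(H+1)}\|d\|\le G_j^2h_j^5s_j\le s_j .$$
Hence $X$ does not leave that ball, and $|Y|\le s_{j+7}+s_j\le s_{j+8}$. ∎

Call an episode *regular* if, throughout it, (1) holds with a constant delay $D\in[\underline D,\overline D]$ and
$$|X|,|U|\le\rho_7,\qquad|\eta|\le h^2s,\qquad\int_I|d|\le h^2s\tag{13}$$
for every subinterval $I$ of length at most 1. The next lemma expresses the alternative on which the design rests.

**Lemma 4.** In a regular episode the following hold.

(i) If Step 1 ends with an echo, then $D\le\hat D\le\min\{D+\delta,\,t_1\}$.

(ii) However Step 1 ends,
$$|f(X(t),u)-f(X(t),0)|\le G^2\delta s\qquad\text{for }D\le t\le t_1-\delta,\ \ |u|\le\rho_4 .$$

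*Proof.* See Appendix A. ∎

**Lemma 5.** In a regular episode with $\hat{\mathcal P}$ $\epsilon$-accurate on $K_j$, every computed $\hat P_k$ satisfies
$$|\hat P_k-X(t)|\le\epsilon+G^3\delta s\qquad\text{for }\tau_k+D\le t\le\tau_k+D+\delta .$$

*Proof.* See Appendix B. ∎

Call level $j$ *safe* if $\hat{\mathcal P}$ is $\epsilon$-accurate on $K_j$, $\nu\le h_j^5s_j$ and $\mu\le h_j^5$.

**Lemma 6.** If an episode has a safe level $j$ and contains no jump time, then the next episode has level at most $j-17$.

*Proof.* We first reduce to a constant delay. Let $D=D(0)$. During the episode, $|D(t)-D|\le4T\mu\le h^4$. Rewrite (1) with the delay $D$ and the disturbance
$$d(t)+\big[f(X(t),U(t-D(t)))-f(X(t),U(t-D))\big].$$
By Lemma 3, the bracket has norm at most $2LGs$. It vanishes unless $t-D$ is within $h^4$ of a multiple of $h$, and in an interval of length 1 such times have measure at most $4h^3$. Since $h^5+8LGh^3\le h^2$, the episode is regular for the new disturbance, which we again call $d$.

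Next we build a comparison trajectory. Let
$$\mathcal I=[D,t_1)\cup[t_1+D,t_2+D),$$
where either interval may be empty. Define $\xi$ on $[0,t_2+H]$ by $\xi(0)=X(0)$, with $\dot\xi=f(\xi,\kappa(\xi))$ on $\mathcal I$ and $\dot\xi=f(\xi,0)$ elsewhere. Since $|X(0)|\le2s\le\rho_1$, repeated use of Lemma 1 gives the following bounds.

| up to time | $D$ | $t_1$ | $t_1+D$ | $t_2+D$ | $t_2+H$ |
|---|---|---|---|---|---|
| bound on $\lvert\xi\rvert$ | $\rho_2/2$ | $\rho_3/2$ | $\rho_4/2$ | $\rho_5/2$ | $\rho_6/2$ |

Let $\mathcal E$ consist of $[t_1-\delta,t_1]$ and the times at which a pulse reaches the plant. By (P1), $\mathcal E$ meets any interval of length $T'$ in a set of measure at most $(T'+2)\delta$. We claim that almost everywhere
$$|\dot X-\dot\xi|\le2L^2|X-\xi|+|d|+2L^2G^3\delta s+4LGs\,\mathbf 1_{\mathcal E}.\tag{14}$$
On $\mathcal E$, this follows from $|f|\le2LGs$. Outside $\mathcal E$ there are three cases.

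- Outside $\mathcal I$, both $X$ and $\xi$ have zero input, and the Lipschitz bound suffices.
- On $[D,t_1)$, the input to $X$ is zero and $|\kappa(\xi)|\le\rho_4$. Lemma 4(ii) with $u=\kappa(\xi)$ gives
$$|f(X,0)-f(\xi,\kappa(\xi))|\le G^2\delta s+L|X-\xi| .$$
- On $[t_1+D,t_2+D)$, the input to $X$ is $\kappa(\hat P_k)$. Apply Lemma 5 with $\epsilon\le\delta s$.

The episode lasts at most $4T$. By (6), the last three terms of (14) have integral at most $32L^2TG^3\delta s\le G^4\delta s$. Gronwall's inequality gives
$$|X-\xi|\le e^{8L^2T}G^4\delta s\le G^5\delta s=s/G .\tag{15}$$

By (15) and Lemma 5, the values $|Y(t)|$ for $t\le t_2$ and all computed $|\hat P_k|$ are at most $\rho_5/2+2s/G\le\rho_5$. So the safeguard did not act. Consequently, either there was an echo and $t_2=t_1+T$, or $t_1=t_2=T+H$.

In both cases $\xi$ follows (3) for a time at least $T$, starting in the ball of radius $\rho_4$. It then moves with zero input for a time at most $H$, until the episode ends. The definition of $T$ and Lemma 1 give $|\xi(t_2+H)|\le\rho_{-17}/2$. Hence, by (6),
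$$|Y(t_2+H)|\le\rho_{-17}/2+2s/G\le\rho_{-17}. \qquad ∎$$

We now chain the episodes, using the original time. Call level $j$ *admissible* if the levels $j,\dots,j+16$ are safe and
$$\Theta>W_j:=8\max\{T_j,\dots,T_{j+16}\}.$$

*Claim.* Let $j$ be admissible, and let an episode of level at most $j+8$ start at $t_0$. Then an episode of level at most $j-1$ starts in $[t_0,t_0+W_j]$, and $\Gamma(t)\le s_{j+24}$ for all $t\ge t_0$.

For the first assertion, we may assume that the episode has level at least $j$. If it contains no jump time, Lemma 6 gives the assertion. If it contains one, the second episode has level at most $j+16$ by Lemma 3, and we may again assume that this level is at least $j$. The two episodes together last at most $W_j<\Theta$, so the second contains no jump time. By Lemma 6, the third has level at most $j-1$.

By Lemma 3, an episode of level at most $j-1$ is followed by one of level at most $j+8$. The argument therefore repeats, and no level after $t_0$ exceeds $j+16$. Each episode lasts at least $H$, so the episodes cover $[t_0,\infty)$. Lemma 3 now gives $\Gamma\le2s_{j+23}\le s_{j+24}$, which proves the claim.

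Set $t_{j,j}=0$, and $t_{k,j}=H+W_{k+1}+\dots+W_j$ for $k<j$. Suppose that the levels $i,\dots,j$ are admissible and $\Gamma(0)\le s_j$. Apply Lemma 3 to the initial rest, and then the claim at the levels $j,j-1,\dots,i$. This gives
$$\Gamma(t)\le s_{k+24}\qquad\text{for }i\le k\le j,\quad t\ge t_{k,j}.\tag{16}$$
For $a>0$, let $j(a)$ be the least level with $s_{j(a)}\ge a$, and put $j(0)=-\infty$.

*Part (a).* Write $q=\nu+\mu+1/\Theta$. For each $j$ choose $q_j\in(0,s_j]$ so that $q\le q_j$, together with $\epsilon$-accuracy on $K^{j+16}$, makes $j$ admissible. Given $R$, let
$$j_R=\max\{j(R),0\},\qquad K=K^{j_R+16},\qquad q^*=\min\{q_0,\dots,q_{j_R}\}.$$

For $0<q\le q_0$, let $i(q)$ be the least $i\le0$ with $q\le\min\{q_i,\dots,q_0\}$. This function is nondecreasing and tends to $-\infty$ as $q\to0$. Choose $\alpha\in\mathcal K_\infty$ with $\alpha(q)\ge s_{i(q)+24}$ on $(0,q_0]$. Define $\bar\beta(0,t)=0$ and, for $a>0$,
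$$\bar\beta(a,t)=\min\{s_{k+24}:\ k\le j(a),\ t_{k,j(a)}\le t\}.$$
This function is nondecreasing in $a$ and nonincreasing in $t$, and it tends to zero as $a\to0$ or $t\to\infty$. It therefore has a majorant $\beta\in\mathcal{KL}$. Neither $\alpha$ nor $\beta$ depends on $R$.

For $0<q\le q^*$, use (16) with $i=i(q)$ and $j=\max\{i,j(\Gamma(0))\}$. It gives $\Gamma(t)\le\max\{\bar\beta(\Gamma(0),t),\,s_{i+24}\}$, which implies (11). If $q=0$, let $i\to-\infty$.

*Part (b).* Take $j_R$ and $K$ as above. There are constants $c\ge c_-\ge2$ with $c_-a\le\chi(a)\le ca$ on $[0,s_{j_R+40}]$. By (E) and global asymptotic stability, $|\phi(t,x)|\le M_0e^{-\lambda_0t}|x|$ on the ball of radius $s_{j_R+20}$, for some $M_0,\lambda_0>0$. Hence $L_j$, $T_j$ and $G_j$ are bounded over $j\le j_R+16$. It follows that $h_j\ge h_*>0$ on these levels, and that $W_j\le W_*$ for $j\le j_R$.

Set $\mu^*=h_*^5$, $\Theta^*=2W_*$ and $\nu^*=h_*^5s_{j_R}$. For $0<\nu\le\nu^*$, let $i=j(\nu/h_*^5)$. The levels $i,\dots,j_R$ are admissible, and $s_i\le c\nu/h_*^5$. Let $j=\max\{i,j(\Gamma(0))\}$, so that $s_j\le\max\{s_i,c\Gamma(0)\}$.

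Given $t$, put $r=(\lfloor t/W_*\rfloor-1)^+$ and $k=\max\{i,j-r\}$. Then $t_{k,j}\le t$ and $s_k\le\max\{s_i,c_-^{-r}s_j\}$. Since $r\ge t/W_*-2$, (16) yields
$$\Gamma(t)\le c^{24}s_k\le c^{25}\Big(c_-^{\,2-t/W_*}\,\Gamma(0)+\nu/h_*^5\Big).\tag{17}$$
This is (12). If $\nu=0$, let $i\to-\infty$.

*Part (c).* Here $c_-=c=e^{c_1H}$, and $L_j$, $M_0$, $\lambda_0$ are controlled globally. The definitions give
$$T_j\le c_2H,\qquad G_j\le e^{c_3H},\qquad h_j\ge e^{-c_4H}$$
for all $j$, with constants depending only on $f$ and $\kappa$. We may take $W_*=8c_2H$, $h_*=e^{-c_4H}$, and $j_R$ so large that $h_*^5s_{j_R}\ge R$. Then (17) gives the stated constants, with decay rate $c_1/(8c_2)$. ∎

## 5 Control in the presence of a constant delay

With a known constant delay and $d=\eta=0$, an $\epsilon$-accurate predictor produces, after the first delay interval, the loop
$$\dot x=f\big(x,\kappa(x+e)\big),\qquad\|e\|\le\epsilon .\tag{18}$$
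We now show that not knowing the delay costs an arbitrarily small addition to the residual of this loop. We use a *single-episode controller*. After the initial rest, it runs one episode at a prescribed level, without the time limits in Steps 1 and 2, and with a possibly smaller $\delta$.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $R>0$. Suppose that $\beta_0\in\mathcal{KL}$, $\gamma_0\in\mathcal K_\infty$ and $\bar\epsilon>0$ are such that the solutions of $\dot x=f(x,\kappa(x+e))$ satisfy
$$|x(t)|\le\beta_0(|x(0)|,t)+\gamma_0(\|e\|)\tag{19}$$
whenever $|x(0)|\le\chi^4(R)$ and $\|e\|\le\bar\epsilon$.

Then there is $\beta_1\in\mathcal{KL}$ such that, for every $\theta\in(0,\bar\epsilon)$, there are a single-episode controller and a compact set $K$ with the following property. If the delay is constant, $d=\eta=0$, $\Gamma(0)\le R$, and $\hat{\mathcal P}$ is $\epsilon$-accurate on $K$ with $\epsilon\le\bar\epsilon-\theta$, then
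$$|X(t)|\le\beta_1(\Gamma(0),t)+\gamma_0(\epsilon+\theta)+\theta\qquad\text{for all }t\ge0 .\tag{20}$$

If (19) holds for all initial states, the residual in (20) does not depend on $D$, $\underline D$ or $\overline D$. Unlike Theorem 1, this theorem bounds only $X$, because the probe continues for as long as no echo occurs.

The gain $\gamma_0$ cannot be improved by any choice of delay estimator for the law $U=\kappa(\hat{\mathcal P})$. Take $f=aX+U$ and $\kappa=-k_0X$ with $k_0>a>0$, so that $\gamma_0(\epsilon)=k_0\epsilon/(k_0-a)$. For $\hat{\mathcal P}=\mathcal P+\epsilon$, the pair $X\equiv-\gamma_0(\epsilon)$, $U\equiv-aX$ is an equilibrium for every value of the estimate.

**Proof.** We may assume $\beta_0(a,0)\ge a$ for all $a$. Choose the level $j$ so that
$$s\ge\beta_0(\chi^4(R),0)+\gamma_0(\bar\epsilon)+\bar\epsilon .$$
Choose $\iota\in(0,\chi^2(R)/2]$ with $\beta_0(\chi(2\chi(2\iota)),0)\le\theta$, and $T'\ge H$ with $\beta_0(\chi^2(R),T')\le\iota$.

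We will take $\delta\le G^{-6}$ with $1/\delta$ an integer, define $N$, $J$, $h$ by (5), and let $K=K_j$. The proofs of Lemmas 3–5 use neither the time limits nor the exact value of $\delta$. So the episode is regular, and those lemmas apply.

Let $a=\chi^2(\Gamma(0))$, and count time from the start of the episode. By Lemma 1, $|X|\le a$ during the initial rest and on $[0,D]$. In particular, by Lemma 4(i), $t_1\ge D$. We allow $t_1=\infty$.

Before time $t_1+D$, the derivation of (14) uses only the bounds on $\xi$, and not its initial value or the size of $\epsilon$. Gronwall's inequality therefore gives two estimates.

- On a subinterval of $[D,t_1]$ of length at most $T'$ that starts with $|X|\le\chi^2(R)$, the state stays within $O(\delta)$ of the solution of (3) with the same starting value.
- On $[t_1,t_1+D]$, if $|X(t_1)|\le\chi^3(R)$, it stays within $O(\delta)$ of the zero-input solution starting at $X(t_1)$.

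The implied constants do not depend on $\delta$. Choose $\delta$ so that both deviations are at most $\iota$ and $G^3\delta s\le\theta$.

By induction, $|X(D+kT')|\le2\iota$ whenever $k\ge1$ and $D+kT'\le t_1$. With $y(t)=\beta_0(a,t-D)$, it follows that
$$|X(t)|\le\min\{\chi^3(R),\ y(t)+\chi(2\iota)\}\qquad\text{on }[D,t_1].$$
If $t_1<\infty$, then on $[t_1,t_1+D]$ we obtain $|X|\le\chi^4(R)$ and
$$|X|\le\chi\big(y(t_1)+\chi(2\iota)\big)\le\max\{\chi(2y(t_1)),\ \chi(2\chi(2\iota))\}.$$

On $[t_1+D,t_2+D)$, Lemma 5 shows that $\dot X=f(X,\kappa(X+e))$ with $|e|\le\epsilon+\theta\le\bar\epsilon$. By (19) and the choice of $s$, every tested value of $|Y|$ and $|\hat P_k|$ is at most $s$. Hence the safeguard never acts. For $t\ge t_1$, (19) now gives
$$|X(t)|\le\beta_0\big(\chi(2y(t_1)),\,(t-t_1-D)^+\big)+\gamma_0(\epsilon+\theta)+\theta .$$

Put $t'=(t/2-H)^+$. At least one of $t_1-D$ and $(t-t_1-D)^+$ is at least $t'$. So the first term is at most
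$$\beta_0\big(\chi(2\beta_0(a,t')),0\big)+\beta_0\big(\chi(2\beta_0(a,0)),t'\big).$$
This expression also dominates $y(t)$ for $t\ge D$, and it dominates $a$ for $t\le D$. It depends neither on $t_1$ nor on $\theta$. Since $\chi(2\iota)\le\theta$, shifting time by $H$ gives (20). ∎

## 6 Examples: limits of performance

### 6.1 The Lyapunov update law

The term $\alpha_4^*(\overline D-\underline D)$ in (4) cannot be removed by a sharper analysis of the same controller. Take
$$f=U,\qquad\kappa=-k_0X,\qquad D=1,\qquad0<\underline D<\tfrac14,\qquad\overline D\ge1,$$
which satisfies the assumptions of [1]. With the exact predictor and the Lyapunov function $X^2$, the law of [1,2] is
$$\breve p(x,t)=X(t)+\breve D(t)\int_0^xu(y,t)\,dy,\qquad U=-k_0\breve p(1,t),\qquad w=u+k_0\breve p,$$
$$\dot{\breve D}=\gamma\,\frac{k_0u(0,t)\int_0^1(1+x)w\,dx}{1+X^2+b\int_0^1(1+x)w^2\,dx},\tag{21}$$
as long as $\breve D$ is in the interior of $[\underline D,\overline D]$.

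**Proposition 2.** Let $k_0$ be sufficiently large, and let $\gamma,b>0$ be arbitrary. There is no $\beta\in\mathcal{KL}$ such that $|X(t)|^2\le\beta(\Gamma_B(0),t)$ for all $t\ge0$ and all solutions of this closed loop with $\Gamma_B(0)\le1$.

The proof builds a solution leaving an equilibrium at which the estimate is destabilizing. Such equilibria are studied for delay-free adaptive systems in [18].

**Proof.** Write $\breve D=\frac14+z$ and $I(t)=\int_{t-1}^tU$. The control law is equivalent to $X=-U/k_0-\breve DI$. Given this identity, the plant equation $\dot X=U(t-1)$ is equivalent to
$$\dot U=-\tfrac{k_0}4U(t)-\tfrac{3k_0}4U(t-1)-k_0z\big(U(t)-U(t-1)\big)-k_0\dot zI .$$
Together with (21), this is a retarded equation $\dot y=\mathcal Ay_t+\mathcal N(y_t)$ for $y=(U,z)$, where $y_t$ is the history on $[t-1,t]$. The map $\mathcal A$ is linear. The map $\mathcal N$ is smooth near zero, with $\mathcal N(0)=0$ and $\mathcal N'(0)=0$.

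The characteristic roots are $0$ and the zeros of $1+3e^{-\lambda}+4\lambda/k_0$. For large $k_0$, Hurwitz's theorem gives a zero near $\ln3+i\pi$. Let $\lambda_0$ be a root with the largest real part $\sigma>0$. The fundamental solution of a linear retarded equation grows no faster than any exponential rate exceeding the largest real part of the roots [19, Chapter 1]. Here this gives $|S(t)|\le\text{const}\cdot e^{3\sigma t/2}$.

Use the norm $\sup_{t\le0}e^{-\sigma t}|y(t)|$. For small $\zeta>0$, the map
$$y\mapsto\zeta\big(\operatorname{Re}e^{\lambda_0t},0\big)+\int_{-\infty}^tS(t-\tau)\,\mathcal N(y_\tau)\,d\tau$$
is a contraction of the ball of radius $2\zeta$. Indeed, on that ball the integral is $O(\zeta^2e^{2\sigma t})$ and has Lipschitz constant $O(\zeta)$.

The fixed point is a closed-loop solution on $(-\infty,0]$, with $\breve D$ close to $\frac14$ and $U(t)=\zeta\operatorname{Re}e^{\lambda_0t}+O(e^{2\sigma t})$. Since $\dot X=U(t-1)$, there is $t^*\le0$ with $X(t^*)\ne0$. Also, $\Gamma_B(t_0)\to9/16$ as $t_0\to-\infty$. Starting the system at $t_0$, the assumed bound would give $|X(t^*)|^2\le\beta(1,t^*-t_0)\to0$, a contradiction. ∎

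### 6.2 The admissible delay variation

Consider $\dot X=aX+U(t-D(t))$ with $a>0$, exact measurements, $X(0)=1$ and zero initial input. This plant satisfies (G) with a linear feedback.

**Proposition 3.** Let $r\ge2$ be an integer and let $\tau>0$ satisfy
$$(e^{a\tau}-1)^2e^{a(r-2)\tau}>4 .$$
Consider the delays that are constant on each block $[k\tau,(k+1)\tau)$, with values in $\{r\tau,(r+1)\tau\}$. No deterministic causal controller keeps $X$ bounded uniformly over these delays.

**Proof.** Let $A=e^{a\tau}$, $x_k=X(k\tau)$ and
$$z_k=\int_0^\tau e^{a(\tau-\sigma)}U((k-r)\tau+\sigma)\,d\sigma .$$
Then $x_{k+1}=Ax_k+I_k$, where $I_k$ equals $z_k$ or $z_{k-1}$ according to the delay on block $k$. By causality, $z_k$ depends only on the delays on the blocks up to $k-r$.

Let $V_k=x_{k+1}-x_k$, and let $v$ be the supremum of $|V_k|$ over all $k$ and all the delays. Suppose that $v<\infty$. We have $v\ge V_0=A-1>0$.

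Change the delay on block $k$ alone. This changes $I_k$ by $\pm(z_k-z_{k-1})$ and leaves $I_{k+1},\dots,I_{k+r-1}$ unchanged. So $V_{k+r-1}$ changes by $\pm A^{r-2}(A-1)(z_k-z_{k-1})$, and therefore
$$|z_k-z_{k-1}|\le\frac{2v}{A^{r-2}(A-1)} .$$
The difference $I_k-I_{k-1}$ is a sum of at most two such increments. From $AV_{k-1}=V_k-(I_k-I_{k-1})$ we get
$$Av\le v+\frac{4v}{A^{r-2}(A-1)},$$
which contradicts the hypothesis. ∎

Let $\underline D\le2\overline D/3$ and $\tau=\overline D/(r+1)$. The delays in Proposition 3 are both $(0,\tau)$-regular and $(\tau,\infty)$-regular. This has the following consequences for any controller that satisfies (12) for this plant.

- Taking $r=2$ shows that $\Theta^*>\overline D/3$ when $a\overline D>3\ln3$.
- Taking $r$ large shows that $\mu^*=O(e^{-a\overline D/2})$ as $\overline D\to\infty$.
- When $D\equiv\overline D$, no control reaches the plant before time $\overline D$. Hence $M\ge e^{a\overline D}$ and $C\ge(e^{a\overline D}-1)/a$.

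Thus the orders of $M$, $C$, $\mu^*$ and $\Theta^*$ in Theorem 1(c) are optimal, apart from the value of $c_0$.

## 7 Conclusion

For forward complete, stabilizable plants with locally Lipschitz data, an approximate predictor gives semi-global practical stability with no residual from the delay bounds. The actuator state need not be measured, and the delay may drift slowly and jump rarely. Under local exponential stability, the decay is exponential and the residual is linear in the predictor error, noise and disturbance. Natural next questions are whether a continuous control law can achieve the same estimates, what the best constant $c_0$ is, and how the design extends to output feedback.

## Appendix A. Proof of Lemma 4

By (13) and (6), $|f|\le2LGs$ along the episode. Hence
$$|X(t)-X(t')|\le\begin{cases}5LGhs,&|t-t'|\le2h,\\ 3LG\delta s,&|t-t'|\le\delta .\end{cases}\tag{22}$$
Fix a sampling time $t\in[2h,t_1]$, and let $g(\sigma)=f(X(t),U(\sigma-D))$. Integrating (1) gives
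$$Y(t)-2Y(t-h)+Y(t-2h)=\int_{t-h}^tg-\int_{t-2h}^{t-h}g+E,\tag{23}$$
where, by (13) and (22),
$$|E|\le10L^2Gh^2s+h^2s+4h^2s\le G^2h^2s\le\delta hs .$$
On this window, $U(\cdot-D)$ is the delayed probe, extended by zero to negative times.

*(i)* If no edge $\sigma$ has $\sigma+D\in(t-2h,t)$, the two integrals in (23) cancel and there is no alarm at $t$. So alarms at $t'<t$ that satisfy (8) come from edges $\sigma',\sigma$ with
$$\sigma'+D\in(t'-2h,t'),\qquad\sigma+D\in(t-2h,t).$$
It follows that $|\sigma-\sigma'-iw_\ell|<4h$, and thus
$$0<\sigma-\sigma'<\delta^2+4h<\delta-\delta^2 .$$

By (P1), both edges belong to the same frame $k$. Then $\sigma-\sigma'=i'w_{\ell'}$ with $1\le i'<2J$ and $\ell'=k\bmod N$. Property (P2) forces $\ell'=\ell$. Moreover,
$$0<t-k\delta-D<\delta^2+2h<\delta .$$
So $t-k\delta$ lies in $[0,H)$. Since $H=N\delta$, it equals $(t-\ell\delta)\bmod H$. With $t=t_1$, (9) gives $\hat D=\min\{\overline D,\,t_1-k\delta\}$, which proves (i).

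*(ii)* Suppose the bound fails at some $t^*\in[D,t_1-\delta]$ and some $|u|\le\rho_4$. Choose $k$ with
$$t^*\in I:=[D+k\delta,\ D+(k+1)\delta).$$
Then $I\subset[0,t_1)$. Choose $v_i$ with $|u-v_i|\le\delta\rho_4\le G\delta s$. By (22), every $t\in I$ satisfies
$$|f(X(t),v_i)-f(X(t),0)|>(G^2-LG-6L^2G)\,\delta s\ge4\delta s .$$

Let $\sigma$ be either edge of the $i$-th pulse of frame $k$. Choose a sampling time $t$ with $|t-h-\sigma-D|\le h/2$. By (P1), $t\in I$, $t\ge2h$, and no other edge reaches the plant during $(t-2h,t)$. The difference of the integrals in (23) therefore has norm
$$\big(h-|t-h-\sigma-D|\big)\,|f(X(t),v_i)-f(X(t),0)|>2\delta hs .$$
Since $|E|\le\delta hs$, there is an alarm at $t$.

The two edges thus produce two alarms in $I$ whose distance differs from $w_\ell$ by at most $h$, where $\ell=k\bmod N$. This is an echo before $t_1$, which contradicts the definition of $t_1$. ∎

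## Appendix B. Proof of Lemma 5

By Definition 2, $\mathcal P(Y(\tau_k),u_k,\hat D)=p(\tau_k)$, where
$$\dot p=f(p,\bar U),\qquad p(\tau_k-\hat D)=Y(\tau_k).$$
Lemma 1 gives $|p|\le\rho_7$ on $[\tau_k-\hat D,\tau_k]$, and Lemma 4(i) gives $\tau_k-\hat D\ge0$. On the same interval, $Z(\sigma)=X(\sigma+D)$ satisfies
$$\dot Z=f(Z,U)+d(\cdot+D).$$
All these times belong to the episode, because $\tau_k\le t_2$ and $D+\delta\le H$.

Three terms separate $p$ from $Z$.

- By Lemma 4(i) and (22), the initial values differ by
$$|Y(\tau_k)-X(\tau_k+D-\hat D)|\le h^2s+3LG\delta s .$$
- The signals $\bar U$ and $U$ differ only within $h$ after a switching time of $U$. An interval of length $\overline D+h\le H-1$ contains at most $2JN$ edges and at most $N$ of the times $\tau_i$. Hence
$$\int_{\tau_k-\hat D}^{\tau_k}|\bar U-U|\le3JN\cdot h\cdot2Gs\le G\delta s .$$
- By (13), the disturbance has integral at most $Hh^2s$.

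Since $e^{LH}\le G$, Gronwall's inequality gives
$$|p(\tau_k)-X(\tau_k+D)|\le G\big(4LG\delta+(H+1)h^2\big)s\le5LG^2\delta s .$$
By Lemma 2, $|\hat P_k-p(\tau_k)|\le\epsilon$. By (22), $X$ moves by at most $3LG\delta s$ on $[\tau_k+D,\tau_k+D+\delta]$. The total is at most $\epsilon+8LG^2\delta s\le\epsilon+G^3\delta s$. ∎
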